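# Polyhedral Coding and Low Rank Multivariate Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional sparse coding estimates a regression matrix by an $\ell_1$-penalized combination of dictionary matrices. It was proposed with the expectation that it loses little against reduced rank regression when the groups share no structure. We determine how much it loses. The answer holds for every dictionary, and for every convex penalty expressible as a linear program with $K$ inequalities. On a random $q\times p$ matrix of rank $r$, such a penalty improves on ridge regression by a factor of at most $O((1+\kappa/r)\log^4\kappa)$, where $\kappa=\log(K+pq)$. Explicit dictionaries nearly attain this factor.

The main tool is a dimension-free inequality showing that a small linear program is hardly wider in low rank random directions than in Gaussian directions. It implies that any constant-factor polyhedral approximation of the $d\times d$ nuclear norm ball, or of the density matrices, has extension complexity $\exp(\Omega(d/\log^4 d))$. This is optimal up to the logarithm. The best previous bounds we know of are $\exp(\Omega(\sqrt d))$, and $\exp(\Omega(d^{1/3}))$ for approximation in Gaussian width.

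## 1. Introduction

Sparsity and low rank are two standard ways to reduce the number of parameters in a regression. Conditional sparse coding (CSC), introduced by Xu & Lafferty (2012), combines them. The data come in groups, each following a linear model with its own matrix $B^*\in\mathbb R^{q\times p}$. The estimate for a group is

$$\widehat B=\sum_{k=1}^K\alpha_kD_k,$$

where the low rank matrices $D_k$ form a shared dictionary and $\alpha$ is fitted by the lasso.

When the groups are built from common parts, a good dictionary saves many samples. The harder question is what happens when they are not. A rank $r$ matrix is a sum of $r$ rank one matrices, so one might hope that a large dictionary is a universal substitute for the nuclear norm. Sparse coding would then be safe to use whether or not the groups are related.

The pessimistic analysis of Xu & Lafferty expresses this hope. It rests on a bound for approximating rank $r$ matrices by $r(p+q)$ random rank one matrices, whose tightness they leave open. That bound is incorrect, as we explain in Section 5.1. The underlying question remains: how large must a dictionary be to do the work of a rank constraint, and could a more elaborate polyhedral penalty do better?

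We answer both parts. Our pessimistic analysis shows that every penalty described by $K$ linear inequalities has excess risk at least of order

$$\frac{\sigma^2pq}{n+\sigma^2pq}\cdot\frac{r}{r+\kappa}\cdot\frac1{\log^4\kappa},\qquad\kappa=\log(K+pq),$$

on a random rank $r$ matrix observed through $n$ samples with noise level $\sigma$. The first factor is the order of the risk of ridge regression, which ignores rank. Our optimistic analysis gives dictionaries that match the bound up to logarithmic factors when $n\ge\sigma^2pq$. Thus a linear program of polynomial size gains only logarithmically from low rank, and nearly exponential size is needed to reach the reduced rank rate $\sigma^2r(p+q)/n$.

The difficulty is that a linear program with $K$ inequalities can describe a dictionary with exponentially many entries, so union bounds do not apply. We instead construct a signed coupling of a low rank random walk and a Gaussian random walk. Grothendieck's inequality, applied once at each step, shows that the coupling is nonnegative on all products of functions with bounded ratio.

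## 2. Related Work

Maurer et al. (2013) bound the generalization error of multitask sparse coding. Hazan & Ma (2016) and Bhaskara & Tai (2019) give algorithms that compete with the best dictionary for a data source. We ask how good the best dictionary can be. Soh & Chandrasekaran (2019) propose learning semidefinite regularizers in place of polyhedral ones, and our results show that this can improve the risk by a polynomial factor. The link between Gaussian width and the error of convex estimators is developed by Chandrasekaran et al. (2012), Chandrasekaran & Jordan (2013) and Chatterjee (2014).

The closest geometric result is due to Fawzi (2021). Using hypercontractivity, he proves that a polytope approximating the $d\times d$ density matrices within a constant factor has extension complexity $\exp(\Omega(\sqrt d))$. For an outer approximation with at most twice their Gaussian width he obtains $\exp(\Omega(d^{1/3}))$. Song & Parrilo (2023) extend this approach to semidefinite programs with small blocks. Braun et al. (2015) and Braverman & Moitra (2013) prove exponential bounds for worst-case approximation problems derived from set disjointness.

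Our proof starts from the factorization theorem of Yannakakis (1991). Testing a factorization against a signed functional that is almost nonnegative on large rectangles is the strategy of Chan et al. (2016), Göös et al. (2016) and Kothari et al. (2017). Those works reduce rectangles to juntas, with a polynomial or larger loss. Our functional is related in spirit to pseudo-calibration (Barak et al., 2016), and Grothendieck's inequality is a familiar tool for rectangles (Linial & Shraibman, 2009). The new ingredients are the step-by-step positivity argument and the drift estimate that sustains it.

## 3. Problem Formulation

The data of one group are

$$Y=B^*X+\sigma\,\Xi,$$

where $X\in\mathbb R^{p\times n}$ holds the covariates and $\Xi\in\mathbb R^{q\times n}$ has independent $N(0,1)$ entries. We call such a matrix *standard Gaussian*. Test covariates are isotropic, so the excess prediction risk of $\widehat B$ is $\|\widehat B-B^*\|_F^2$.

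A set has *size* at most $K$ if it is an affine image of a polyhedron defined by $K$ inequalities and any number of equations. For a polytope, the least such $K$ is its extension complexity. The support function of a polytope $\mathcal P\subset\mathbb R^{q\times p}$ is

$$h_{\mathcal P}(Z)=\max_{B\in\mathcal P}\langle Z,B\rangle .$$

Its Gaussian width is $\mathbb E\,h_{\mathcal P}(W)$, where $W$ is standard Gaussian.

## 4. Polyhedral Coding

A *penalty of size $K$* is a convex function $\Omega:\mathbb R^{q\times p}\to\mathbb R\cup\{\infty\}$ whose epigraph has size at most $K$. The encoding step of CSC uses

$$\Omega_D(B)=\min\Big\{\|\alpha\|_1:\ B=\sum_k\alpha_kD_k\Big\},$$

which has size $2K+1$ whatever the ranks and norms of the $D_k$. Analysis sparsity, fused penalties and overlapping $\ell_\infty$ group penalties are other examples.

An *$\Omega$-estimator* is a measurable $\widehat B$, with $\Omega(\widehat B)<\infty$, that minimizes $\|Y-BX\|_F^2$ over $\{B:\Omega(B)\le\Omega(\widehat B)\}$. This includes both penalized and constrained least squares. The tuning parameter may depend on the data and even on $B^*$.

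Our upper bound is attained by the following procedure.

---

**Algorithm 1** Block Dictionary Coding

Input: data $(Y,X)$, block size $t$, accuracy $\varepsilon\le1$.

1. Partition the rows and the columns into as few intervals of length at most $t$ as possible.
2. For each block, add to the dictionary all matrices $xy^{\mathsf T}$ supported on it, with $x$ and $y$ ranging over minimal $(\varepsilon/4)$-nets of the unit spheres.
3. Output the minimizer of $\frac1n\|Y-BX\|_F^2+\lambda\Omega_D(B)$, where $\lambda=16\sigma\sqrt{t/n}$.

---

## 5. Theoretical Analysis

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. The statistical results use three assumptions.

A1. The design is fixed, and $\widehat\Sigma=XX^{\mathsf T}/n$ satisfies $\frac14I\preceq\widehat\Sigma\preceq4I$.

A2. $B^*=UV^{\mathsf T}/\sqrt{rpq}$, where $U\in\mathbb R^{q\times r}$, $V\in\mathbb R^{p\times r}$ and $\Xi$ are independent standard Gaussian matrices. Also $r\le\min(p,q)$, and $p,q$ exceed a universal constant.

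A3. The penalty is chosen independently of $(B^*,\Xi)$.

A standard Gaussian design with $n\ge16p$ satisfies A1 with probability at least $1-2e^{-n/32}$. Assumption A2 describes a low rank group unrelated to the others, scaled so that $\mathbb E\|B^*\|_F^2=1$. Under A3 the penalty may depend on $X$ and on any amount of data from other groups, with no limit on computation. Corollary 5.2 removes A3 for CSC.

There are two benchmarks. Nuclear norm regularization has excess risk $O(\sigma^2r(p+q)/n)$ (Negahban & Wainwright, 2011). Optimally tuned ridge regression has excess risk of order $\sigma^2pq/(n+\sigma^2pq)$.

### 5.1. Pessimistic Analysis

We first examine Proposition 5.1 of Xu & Lafferty (2012). Take one group, $p=q$, $r=1$, $n=K=p^2$ and sparsity $2p$. For a rank one $B^*$ of unit norm, the proposition promises coefficients with $\|\alpha\|_1\le\sqrt{2p}$ and excess risk $O(\log p/p)$.

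Let $B^*=uv^{\mathsf T}$ with independent uniform unit vectors $u,v$. For any dictionary with $\|D_k\|_F\le1$, the variables $p\,u^{\mathsf T}D_kv$ are uniformly subexponential. Hence $\max_k|u^{\mathsf T}D_kv|=O(\log p/p)$ with high probability. Every admissible combination then has inner product $O(\log p/\sqrt p)$ with $B^*$, and excess risk at least $1-o(1)$. So the proposition fails.

This argument needs a short list of dictionary entries and a bound on the coefficients. Our main theorem needs neither.

**Theorem 5.1.** *Let $\mathcal P\subset\mathbb R^{q\times p}$ be a polytope of size at most $K$, where $K\ge16$, and put $\kappa=\log K$. Let $U\in\mathbb R^{q\times r}$, $V\in\mathbb R^{p\times r}$ and $W\in\mathbb R^{q\times p}$ be independent standard Gaussian matrices. Then for every $r\ge1$,*

$$\mathbb E\,h_{\mathcal P}(UV^{\mathsf T})\le C\sqrt{r+\kappa}\;\log^2\kappa\;\;\mathbb E\,h_{\mathcal P}(W).$$

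For $r=1$, the nuclear norm ball makes the ratio of the two expectations of order $\sqrt{\min(p,q)}$. A small linear program therefore cannot resemble it.

**Corollary 5.1.** *Let $d\ge4$, and let $\mathcal C$ be one of the following:*

*(a) the nuclear norm unit ball in $\mathbb R^{d\times d}$;*

*(b) the positive semidefinite $2d\times2d$ matrices of trace one;*

*(c) the convex hull of $\{xy^{\mathsf T}:x,y\in\{\pm1\}^d\}$.*

*Every polytope $\mathcal P\supset\mathcal C$ whose Gaussian width is at most $\gamma$ times that of $\mathcal C$ has size at least*

$$\exp\Big(\frac{c\,d}{\gamma^2\log^4d}\Big).$$

*In particular, this holds if $\mathcal P\supset\mathcal C$ lies in a translate of $\gamma\,\mathcal C$.*

Case (b) raises both exponents of Fawzi (2021), $1/2$ and $1/3$, to $1-o(1)$. Case (c) concerns linear programming relaxations of the $\ell_\infty\to\ell_1$ norm, and applies even when they need only be accurate on Gaussian inputs.

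We now return to regression. Define

$$\kappa=\log(K+pq),\qquad d_K=\frac{r\,pq}{(r+\kappa)\log^4\kappa}.$$

**Theorem 5.2.** *Assume A1, A2 and A3, and suppose $d_K\ge C$. Let $\Omega$ be a penalty of size $K$. With probability at least $1/2$, any given $\Omega$-estimator satisfies*

$$\|\widehat B-B^*\|_F^2\ \ge\ c\,\frac{\sigma^2d_K}{n+\sigma^2pq}.\tag{5.1}$$

The penalty pays for at least $d_K$ parameters, although the model has only about $r(p+q)$. For example, take $p=q=d$, $r=\sigma=1$ and $n=d^2$. Reduced rank regression has excess risk $O(1/d)$. Every penalty of polynomial size has excess risk at least $c/(\log d\,(\log\log d)^4)$. Reaching $O(1/d)$ requires $K\ge\exp(cd/\log^4d)$.

With many groups, learning the dictionary from the same data does not help.

**Corollary 5.2.** *Consider $G\ge(Kpq)^C$ independent groups that share a design and satisfy A1 and A2, and suppose $d_K\ge C$. Choose $K$ dictionary entries and $\lambda\ge0$ in any way from all the data, and fit each group by the lasso. With probability at least $1-e^{-cG}$, at least a third of the groups satisfy (5.1).*

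Some lower bound on $G$ is necessary, since for $G\le K$ each group can be given its own dictionary entry.

### 5.2. Optimistic Analysis

Ordinary dictionaries of rank one matrices nearly achieve what Theorem 5.2 allows.

**Theorem 5.3.** *Assume A1. Let $\log(pq)\le t\le\min(p,q)$, and suppose*

$$\varepsilon^2:=\frac{\sigma^2\,r\,pq}{t\,n}\le1 .$$

*Algorithm 1 uses $K\le pq\,(12/\varepsilon)^{2t}$ dictionary entries. With probability at least $1-1/(pq)$, it satisfies $\|\widehat B-B^*\|_F^2\le C\varepsilon^2$ for every $B^*$ with rank at most $r$ and $\|B^*\|_F\le2$.*

Here $\kappa\le Ct\log(12/\varepsilon)$, so the excess risk is at most

$$C\,\frac{\sigma^2pq}{n}\cdot\frac r\kappa\cdot\log\frac{12}{\varepsilon}.$$

When $\kappa\le r$ one can use ordinary least squares instead. For $n\ge\sigma^2pq$ and these dictionary sizes, the upper and lower bounds therefore differ by at most $C\log^4\kappa\,\log(12/\varepsilon)$. Up to this factor, general linear programs are no more powerful than dictionaries for this problem.

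The construction also shows that Corollary 5.1(a) is nearly tight. Take $p=q=d$, $\varepsilon=1$ and $t\ge2\log d$. The polytope $C(d/t)\operatorname{conv}\{\pm D_k\}$ contains the nuclear norm ball, has size $e^{O(t)}$, and has width $O(d/\sqrt t)$. Thus size $\exp(O(d/\gamma^2+\log d))$ suffices for width ratio $O(\gamma)$.

We do not know whether the factor $\log^2\kappa$ in Theorem 5.1 is necessary, and we do not claim that (5.1) is tight for $n\ll\sigma^2pq$. The lower bounds do not cover nonconvex encoders or spectral post-processing of the estimate.

### 5.3. Proofs

Besides Gaussian concentration, we use the following facts.

* **Tilting.** If $\mathbb Q\le e^{A}\,\mathbb P$ are probability measures, Jensen's inequality gives
$$\lambda\,\mathbb E_{\mathbb Q}F\le A+\log\mathbb E_{\mathbb P}e^{\lambda F}\qquad(\lambda>0).\tag{5.2}$$
In particular, if $F$ is subgaussian under $\mathbb P$ with variance proxy $v$, then $\mathbb E_{\mathbb Q}F\le\mathbb E_{\mathbb P}F+\sqrt{2Av}$.
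* **Concentration on $SO(m)$.** For $m\ge3$, a function that is $\ell$-Lipschitz in Frobenius distance is subgaussian under Haar measure with variance proxy $C\ell^2/m$ (Meckes, 2019, Chapter 5).
* **Grothendieck's inequality.** Let $\nu$ be a finite signed measure with $|\int\phi(z)\psi(w)\,d\nu|\le A$ for all measurable $|\phi|,|\psi|\le1$. Then $|\int\langle M(z),M'(w)\rangle\,d\nu|\le2A$ for all measurable $M,M'$ with values in a Euclidean unit ball. This follows from the matrix form (Krivine, 1979) by uniform approximation with simple functions.

*Proof of Theorem 5.1.* Set

$$N=\lceil\kappa/\log^2\kappa\rceil,\qquad b=\lceil9\log^2\kappa+r/N\rceil .$$

Then $r\le2Nb\le C(r+\kappa)$ and $\log(2N)\le3\log\kappa\le\sqrt b$.

For $a=1,\dots,2N$, take independent standard Gaussian matrices $U_a\in\mathbb R^{q\times b}$, $V_a\in\mathbb R^{p\times b}$ and $\omega_a\in\mathbb R^{q\times p}$. Define two random walks by

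$$\zeta_a=U_aV_a^{\mathsf T}/\sqrt b,\qquad Z_a=\zeta_1+\dots+\zeta_a,\qquad W_a=\omega_1+\dots+\omega_a .$$

The first lemma says that bounded rewards along either walk, together with a large reward at its end, have little effect on the mean of the first step.

**Lemma 5.1.** *Let $(S_i)$ be either walk, and let $N<T\le2N$. Let $\phi_1,\dots,\phi_{T-1}$ take values in $[\frac12,\frac32]$, and let $F>0$ satisfy $\sup F\le K^3\inf F$. Let $\mathbb Q$ be the probability measure with density proportional to $F(S_T)\prod_{l<T}\phi_l(S_l)$. Then $\|\mathbb E_{\mathbb Q}S_1\|_F\le\Gamma$, where $\Gamma=C\log\kappa\ge1$.*

*Proof.* Let $\mathbb P$ be the untilted law. Fix $A$ with $\|A\|_F=1$, and put $\mu_i=\mathbb E_{\mathbb Q}\langle A,S_i\rangle/i$. It suffices to prove $\mu_1\le\Gamma$.

We pass from $T$ down to $1$ through $\lceil\log_2T\rceil\le C\log\kappa$ pairs of times $i<j\le2i$. We use two properties of $\mathbb Q$. First,

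$$\mathbb Q\le3^Te^{3\kappa}\,\mathbb P.\tag{5.3}$$

Second, the marginal of $\mathbb Q$ on the first $j$ steps has a density of the form

$$F_j(S_j)\prod_{l<j}\phi_l(S_l),\tag{5.4}$$

and the product varies by a factor of at most $3^j$.

*The Gaussian walk.* By (5.4), the conditional law of the first $j$ steps given $S_j$ is at most $3^j$ times its untilted version. Under $\mathbb P$, the variable $\langle A,S_i/i-S_j/j\rangle$ is centered Gaussian, independent of $S_j$, with variance at most $1/i$. Tilting gives

$$\mu_i-\mu_j\le\sqrt{2j\log3/i}\le3 .$$

By (5.3), $\mu_T\le\sqrt{2\log3+6\kappa/T}\le C\log\kappa$. Summing over the pairs proves the claim.

*The low rank walk.* Let $\mathbf U_i=(U_1,\dots,U_i)$ and $\mathbf V_i=(V_1,\dots,V_i)$. The $ib\times ib$ matrix $H_i=\mathbf U_i^{\mathsf T}A\mathbf V_i$ satisfies $\operatorname{tr}H_i=\sqrt b\,\langle A,S_i\rangle$. Write $H^\circ$ for the traceless part of a square matrix $H$, and put

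$$s_i=\frac{\mathbb E_{\mathbb Q}\|H_i^\circ\|_F}{ib}.$$

Fix $i<j\le2i$, and let $m=jb$ and $\rho=i/j\ge\frac12$. Under $\mathbb P$, represent $(\mathbf U_j,\mathbf V_j)$ as $(\mathbf UO,\mathbf VO)$, where $(\mathbf U,\mathbf V)$ is a standard Gaussian pair and $O$ is an independent Haar element of $SO(m)$. Tilt this triple by (5.4). Since $S_j$ does not depend on $O$, the tilted law of $O$ given $(\mathbf U,\mathbf V)$ is at most $3^j$ times Haar measure.

Let $H=\mathbf U^{\mathsf T}A\mathbf V$, and let $\Pi$ project onto the first $ib$ columns of $O$. Then $H_j=O^{\mathsf T}HO$, and $H_i$ is its leading block. Hence

$$\operatorname{tr}H_i=\rho\operatorname{tr}H_j+\operatorname{tr}(\Pi H^\circ),\qquad\|H_i^\circ\|_F\le\|\Pi H^\circ\Pi\|_F .$$

Under Haar measure, $\mathbb E\operatorname{tr}(\Pi H^\circ)=0$. Orthogonal invariance gives

$$\mathbb E\,\Pi_{kl}\Pi_{k'l'}=\beta_1\delta_{kl}\delta_{k'l'}+\beta_2(\delta_{kk'}\delta_{ll'}+\delta_{kl'}\delta_{lk'}).$$

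Here $\beta_2=\mathbb E\Pi_{12}^2\ge0$. Also $\beta_1+2\beta_2=\mathbb E\Pi_{11}^2\le\rho^2+1/m$, because $\Pi_{11}$ is a beta variable with mean $\rho$ and variance $2\rho(1-\rho)/(m+2)$. Therefore

$$\mathbb E\|\Pi H^\circ\Pi\|_F^2=\beta_1\|H^\circ\|_F^2+\beta_2\operatorname{tr}\big((H^\circ)^2\big)\le(\rho^2+1/m)\|H^\circ\|_F^2 .$$

Both $\operatorname{tr}(\Pi H^\circ)$ and $\|\Pi H^\circ\Pi\|_F$ are $2\|H^\circ\|_F$-Lipschitz in $O$. Tilting raises their conditional means by at most $C\|H^\circ\|_F\sqrt{j/m}=C\|H^\circ\|_F/\sqrt b$. Averaging over $(\mathbf U,\mathbf V)$ under the tilted law, we obtain

$$s_i\le(1+C/\sqrt b)\,s_j,\qquad\mu_i\le\mu_j+Cs_j .$$

There are at most $C\log\kappa\le C\sqrt b$ pairs, so

$$\mu_1\le\mu_T+Cs_T\log\kappa.\tag{5.5}$$

It remains to bound $s_T$ and $\mu_T$. Now let $m=Tb$, and let $a_l$ be the singular values of $A$. Gaussian concentration in $\mathbf V_T$ gives

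$$\mathbb E_{\mathbb P}\big[e^{\|H_T\|_F/2}\mid\mathbf U_T\big]\le\exp\Big(\tfrac12\sqrt m\,\|\mathbf U_T^{\mathsf T}A\|_F+\tfrac18\|\mathbf U_T^{\mathsf T}A\|_F^2\Big)\le\exp\Big(\tfrac m2+\tfrac14\|\mathbf U_T^{\mathsf T}A\|_F^2\Big).$$

The last expression has mean $e^{m/2}\prod_l(1-a_l^2/2)^{-m/2}\le e^m$. By (5.2) and (5.3),

$$s_T\le2(T\log3+3\kappa+m)/m\le C .$$

For $\lambda^2\le b/2$ we also have

$$\log\mathbb E_{\mathbb P}e^{\lambda\langle A,S_T\rangle}=-\frac m2\sum_l\log(1-\lambda^2a_l^2/b)\le\lambda^2T .$$

Taking $\lambda=\log\kappa$ in (5.2) gives $\mu_T\le(\log3+3\kappa/T)/\lambda+\lambda\le C\log\kappa$. With (5.5), this proves the lemma. $\square$

Put $\theta=1/(8\Gamma^2)$, and define the signed expectation

$$\Lambda[F]=\mathbb E\Big[F\prod_{a=1}^N\big(1+\theta\langle\zeta_a,\omega_a\rangle\big)\Big].$$

The variables $\langle\zeta_a,\omega_a\rangle$ have variance $pq$, so in high dimension this is very far from a positive measure. Nevertheless it is nonnegative on the products we need.

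**Lemma 5.2.** *If $g_0,f_0>0$ each have supremum at most $K^3$ times their infimum, then $\Lambda[g_0(Z_{2N})f_0(W_{2N})]\ge0$.*

*Proof.* Let $Pg(z)=\mathbb E\,g(z+\zeta_1)$ and $P'f(w)=\mathbb E\,f(w+\omega_1)$. Define classes of functions by

$$\mathcal G_N=\{P^Ng_0\},\qquad\mathcal G_{a-1}=\big\{\phi\cdot Pg:\ g\in\mathcal G_a,\ \tfrac12\le\phi\le\tfrac32\big\},$$

with $\phi$ measurable. Define $\mathcal F_a$ in the same way from $P'$ and $f_0$. Let

$$\Lambda_a(g,f)=\mathbb E\Big[g(Z_a)f(W_a)\prod_{l\le a}\big(1+\theta\langle\zeta_l,\omega_l\rangle\big)\Big].$$

We prove by induction on $a$ that $\Lambda_a\ge0$ on $\mathcal G_a\times\mathcal F_a$. The case $a=N$ is the lemma. For $a=0$ we have $\Lambda_0(g,f)=g(0)f(0)>0$.

Let $a\ge1$, $g\in\mathcal G_a$ and $f\in\mathcal F_a$. Define

$$M(z)=\frac{\mathbb E[\zeta_1\,g(z+\zeta_1)]}{Pg(z)},\qquad M'(w)=\frac{\mathbb E[\omega_1f(w+\omega_1)]}{P'f(w)} .$$

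Unfolding the definition of $\mathcal G_a$ shows that $M(z)=\mathbb E_{\mathbb Q}S_1$ for a measure as in Lemma 5.1. Here $T=2N-a+1$, all functions are translated by $z$, and the last $N$ of the $\phi_l$ equal one. The same holds for $M'$. Thus $\|M(z)\|_F\le\Gamma$ and $\|M'(w)\|_F\le\Gamma$ for all $z$ and $w$.

Let $\nu$ be the finite signed measure on pairs $(z,w)$ given by

$$\int F\,d\nu=\mathbb E\Big[F(Z_{a-1},W_{a-1})\,Pg(Z_{a-1})\,P'f(W_{a-1})\prod_{l<a}\big(1+\theta\langle\zeta_l,\omega_l\rangle\big)\Big],$$

and let $\nu_0=\int d\nu$. Integrating out step $a$ gives

$$\Lambda_a(g,f)=\nu_0+\theta\int\langle M(z),M'(w)\rangle\,d\nu .$$

For $|\phi|,|\psi|\le1$, the induction hypothesis gives

$$\int\big(1+\tfrac12\phi(z)\big)\big(1+\tfrac12\psi(w)\big)\,d\nu\ge0,\qquad\int\big(1-\tfrac12\phi(z)\big)\big(1-\tfrac12\psi(w)\big)\,d\nu\ge0 .$$

Adding these shows that $\int\phi\psi\,d\nu\ge-4\nu_0$. Replacing $\phi$ by $-\phi$ gives $|\int\phi\psi\,d\nu|\le4\nu_0$. By Grothendieck's inequality,

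$$\Big|\int\langle M,M'\rangle\,d\nu\Big|\le8\Gamma^2\nu_0=\nu_0/\theta .$$

Hence $\Lambda_a(g,f)\ge0$. $\square$

We need three further properties of $\Lambda$. In what follows, $g$ and $B$ are evaluated at $Z_{2N}$, and $f$ at $W_{2N}$.

(i) $\Lambda[g]=\mathbb Eg$ and $\Lambda[f]=\mathbb Ef$, because the steps are independent and centered.

(ii) For bounded matrix-valued $B$, integrating over the $\omega_a$ and then using exchangeability gives

$$\Lambda[\langle W_{2N},B\rangle]=\theta\,\mathbb E\langle Z_N,B\rangle=\tfrac\theta2\,\mathbb E\langle Z_{2N},B\rangle .$$

(iii) $|\Lambda[gf]|\le\|g\|_{L^2}\|f\|_{L^2}$. Indeed,

$$\Lambda[gf]=\sum_{I\subset[N]}\theta^{|I|}\Big\langle\mathbb E\big[g\textstyle\bigotimes_{a\in I}\zeta_a\big],\ \mathbb E\big[f\bigotimes_{a\in I}\omega_a\big]\Big\rangle .$$

On each side, the entries of these tensor products form an orthonormal system as $I$ varies. Since $\theta\le1$, the Cauchy–Schwarz and Bessel inequalities give the claim.

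Now write $h=h_{\mathcal P}$, and let $B(z)$ be a vertex of $\mathcal P$ maximizing $\langle z,B\rangle$, with ties broken by a fixed order. Fix a lift of each vertex to the polyhedron that describes $\mathcal P$. Linear programming duality gives the factorization of Yannakakis (1991):

$$h(w)-\langle w,B(z)\rangle=\sum_{j=1}^Kg_j(z)f_j(w),\qquad g_j,f_j\ge0.\tag{5.6}$$

Here $g_j(z)$ is the slack of the $j$th inequality at the lift of $B(z)$. The vector $(f_j(w))_j$ is the optimal dual multiplier of least norm, which is measurable in $w$.

Discard indices whose slack vanishes at every lifted vertex. Rescale the remaining pairs so that each maximum slack over the vertices is one. Then $g_j\le1$. Evaluating the duality identity at a vertex of slack one shows that

$$f_j(w)\le\|w\|_{\mathcal P}:=h(w)+h(-w).$$

Let $\mu=\mathbb Eh(W_{2N})$. We may assume $\mu>0$, since otherwise $\mathcal P$ is a point. Moments of a Gaussian seminorm are equivalent, so $\|W_{2N}\|_{\mathcal P}$ has $L^4$ norm at most $C_1\mu$. Put $\tau=C_1^2K\mu$ and split

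$$f_j=\tau\bar f_j+e_j,\qquad\bar f_j=\min(f_j/\tau,1).$$

Since $0\le e_j\le\|w\|_{\mathcal P}^2/\tau$, we have $\|e_j\|_{L^2}\le\mu/K$. By (iii), $\Lambda[g_je_j]\ge-\mu/K$.

Lemma 5.2 applies to $g_j+K^{-2}$ and $\bar f_j+K^{-2}$. Together with (i), it gives $\Lambda[g_j\bar f_j]\ge-3K^{-2}$. Hence $\Lambda[g_jf_j]\ge-C\mu/K$.

Apply $\Lambda$ to (5.6), using (i) and (ii) on the left:

$$\mu-\tfrac\theta2\,\mathbb Eh(Z_{2N})\ge-C\mu .$$

Since $\mu=\sqrt{2N}\,\mathbb Eh(W)$, this gives $\mathbb Eh(Z_{2N})\le C\sqrt{2N}\,\log^2\kappa\;\mathbb Eh(W)$.

Finally, $\sqrt b\,Z_{2N}$ is a sum of $2Nb\ge r$ independent centered Gaussian outer products. Conditioning on the first $r$ of them and using Jensen's inequality,

$$\mathbb Eh(UV^{\mathsf T})\le\sqrt b\;\mathbb Eh(Z_{2N})\le C\sqrt{r+\kappa}\,\log^2\kappa\;\mathbb Eh(W).\qquad\blacksquare$$

*Proof of Corollary 5.1.* In each case $K>\dim\mathcal P\ge16$. Apply Theorem 5.1 with $r=1$ and standard Gaussian vectors $u,v$.

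In case (a), $\mathbb Eh_{\mathcal P}(uv^{\mathsf T})\ge\mathbb E\|u\|_2\|v\|_2\ge d/2$, while $\mathbb Eh_{\mathcal P}(W)\le2\gamma\sqrt d$. In case (c) the corresponding bounds are $2d^2/\pi$ and $2\gamma d^{3/2}$. Both cases give $\kappa\log^4\kappa\ge cd/\gamma^2$. If $\kappa\le d$, this implies the claim, and otherwise the claim is immediate.

In case (b), map each matrix to twice its upper right $d\times d$ block. The image of $\mathcal P$ has no larger size, and contains $xy^{\mathsf T}$ for all unit vectors $x,y$. By Jensen's inequality, its width is at most a constant times that of $\mathcal P$, hence at most $C\gamma\sqrt d$. Now apply case (a). $\blacksquare$

*Proof of Theorem 5.2.* By A3 we may treat $\Omega$ as fixed. Let $\varepsilon^2=c_0\sigma^2d_K/(n+\sigma^2pq)$, with $c_0$ small enough that $\varepsilon\le1/4$. Suppose that $\|\widehat B-B^*\|_F\le\varepsilon$ with probability greater than $1/2$.

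Put $\widetilde W=\Xi X^{\mathsf T}/\sqrt n$, which has the law of $W\widehat\Sigma^{1/2}$. Let $\mathcal E$ be the event that

$$\|\widehat B-B^*\|_F\le\varepsilon,\qquad\tfrac12\le\|B^*\|_F\le2,\qquad|\langle\widetilde W,B^*\rangle|\le10,\qquad\|\widetilde W\|_F\le10\sqrt{pq}.$$

By Markov's inequality, each of the last two conditions fails with probability at most $0.04$. The variable $\|B^*\|_F^2$ has mean one and variance $O(1/\min(p,q))$. Thus $\mathbb P(\mathcal E)\ge2/5$.

Let $\tau$ be a median of $\Omega(\widehat B)$ conditional on $\mathcal E$. The events

$$\mathcal E_-=\mathcal E\cap\{\Omega(\widehat B)\le\tau\},\qquad\mathcal E_+=\mathcal E\cap\{\Omega(\widehat B)\ge\tau\}$$

each have probability at least $1/5$.

By Ben-Tal & Nemirovski (2001), there is a polytope $\mathcal B$ of size $O(pq)$ between the Frobenius balls of radii $3$ and $6$. Let $\mathcal P=\{\Omega\le\tau\}\cap\mathcal B$ and $h=h_{\mathcal P}$. The size of $\mathcal P$ is at most $K+Cpq$. We bound its width from both sides.

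On $\mathcal E_-$ we have $\widehat B\in\mathcal P$, so $h(B^*)\ge\langle\widehat B,B^*\rangle\ge1/8$. Fix $B_0\in\mathcal P$. The variable $h(B^*)-\langle B_0,B^*\rangle$ is nonnegative, and $\langle B_0,B^*\rangle$ is centered with variance at most $36/(pq)$. Hence

$$\mathbb Eh(B^*)\ge\frac1{40}-\frac6{\sqrt{pq}}\ge\frac1{50}.$$

Theorem 5.1 now gives

$$\mathbb Eh(W)\ge c\sqrt{d_K}.\tag{5.7}$$

On $\mathcal E_+$, every $B\in\mathcal P$ is feasible for the problem that $\widehat B$ solves. First-order optimality gives

$$\langle\widetilde W,B-\widehat B\rangle\le\frac{\sqrt n}\sigma\big\langle(\widehat B-B^*)\widehat\Sigma,\,B-\widehat B\big\rangle\le\frac{36\,\varepsilon\sqrt n}\sigma .$$

Also $\langle\widetilde W,\widehat B\rangle\le10+10\varepsilon\sqrt{pq}$. So $h(\widetilde W)\le10+C\sqrt{c_0d_K}$ with probability at least $1/5$.

The map $W\mapsto h(W\widehat\Sigma^{1/2})$ is $12$-Lipschitz, so Gaussian concentration yields $\mathbb Eh(\widetilde W)\le C+C\sqrt{c_0d_K}$. By A1, $\widetilde W$ is distributed as $W/2$ plus an independent centered Gaussian matrix. Therefore

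$$\mathbb Eh(W)\le2\,\mathbb Eh(\widetilde W)\le C+C\sqrt{c_0d_K}.$$

This contradicts (5.7) when $c_0$ is small and $d_K$ is large. $\blacksquare$

*Proof of Corollary 5.2.* The fitted matrix is unique because $\widehat\Sigma\succ0$. For fixed $(D,\lambda)$, Theorem 5.2 shows that a group satisfies (5.1) with probability at least $1/2$. Replacing $K$ by $2K+1$ affects only the constants.

This event says that some $\alpha\in\mathbb R^K$ satisfies both the lasso optimality conditions and (5.1). It is an existential formula with $O(K)$ polynomial predicates of bounded degree in $\alpha$, the parameters $(D,\lambda)$, and the instance $(B^*,YX^{\mathsf T})$. Such a family has VC dimension polynomial in the numbers of parameters, instance coordinates and quantified variables (Goldberg & Jerrum, 1995). The VC inequality then bounds all empirical frequencies below by $1/3$, uniformly in $(D,\lambda)$, with the stated probability. $\blacksquare$

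*Proof of Theorem 5.3.* The number of blocks is $J\le\min(pq,\,4pq/t^2)$, and each net has at most $(12/\varepsilon)^t$ points. This gives the bound on $K$.

Let $\Omega_0(B)$ be the sum of the nuclear norms of the blocks of $B$. The nets compute the operator norm of each block within a factor $1-\varepsilon/2$. By duality,

$$\Omega_0\le\Omega_D\le(1+\varepsilon)\Omega_0 .$$

Each block of $\widetilde W$ has operator norm at most $8\sqrt t$, except with probability $e^{-2t}$. So all blocks do, with probability at least $1-1/(pq)$. On this event, put $\Delta=\widehat B-B^*$. Comparing the objective at $\widehat B$ and at $B^*$ gives

$$\tfrac14\|\Delta\|_F^2\le\lambda\big[\Omega_0(\Delta)+\Omega_0(B^*)-\Omega_0(\widehat B)+\varepsilon\,\Omega_0(B^*)\big].$$

Each block of $B^*$ has rank at most $r$. Following Negahban & Wainwright (2011), split the corresponding block of $\Delta$ as $\Delta'+\Delta''$. Here $\Delta''$ is its compression to the orthogonal complements of the row and column spaces of the block of $B^*$, and $\Delta'$ has rank at most $2r$. The block contributes at most $2\|\Delta'\|_*$ to the first three terms in the bracket.

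By Cauchy–Schwarz, these three terms total at most $3\sqrt{rJ}\,\|\Delta\|_F$. Similarly, $\Omega_0(B^*)\le2\sqrt{rJ}$. Since $\lambda\sqrt{rJ}\le32\varepsilon$, we conclude that

$$\|\Delta\|_F^2\le C\varepsilon\big(\|\Delta\|_F+\varepsilon\big),$$

and hence $\|\Delta\|_F\le C\varepsilon$. $\blacksquare$
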